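# Removing the overfitting bias of high-dimensional regression with convex Lipschitz loss under only a second-moment bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression with $N$ independent, identically distributed observations, $d$ covariates and a convex Lipschitz loss. The only assumption on the data distribution is that the second-moment matrix of the covariates has bounded operator norm, so the model may be arbitrarily mismatched. For every fixed ratio $\zeta=d/N$, including $\zeta>1$, we construct estimators of the smallest expected loss on a ball, and of the linear functionals, norm and loss of the ridge-regularised infinite-data solution. They are consistent uniformly over all such distributions, and some $N=o(d)$ already suffices. For the smallest loss this is impossible with $N\le d^{1-c}$. It is also impossible for a balanced deterministic design, however large the fixed ratio $N/d$. The proof gives no useful rate of convergence.

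PACS numbers: 02.50.Tt, 02.50.Cw, 05.10.-a

In the statistical physics of inference, a fitted model is the ground state of a random energy. When the number $d$ of parameters is proportional to the sample size $N$, this state differs systematically from the one that infinite data would give. The replica method predicts the difference for Cox and generalised linear models [1, 2], and its predictions can be inverted to correct for overfitting. Rigorous corrections also exist [3–5]. They take the covariates to be Gaussian, or close enough to Gaussian for a universality argument, and let the response depend on one linear combination of them. For other data the Gaussian formulas can fail [6].

Among the exact results of Mozeika et al. [7] is a correction that needs no model for the covariates. In correctly specified linear regression with $\zeta=d/N<1$, the maximum likelihood (ML) estimator of the noise variance has mean $\sigma_0^2(1-\zeta)$ for every full-rank design. That paper leaves open the case of mismatch between model and data. Its result also raises the question of whether a design-free correction is peculiar to least squares.

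Partial answers are known. For general estimating equations, the jackknife gives valid inference when $d\ll N^{2/3}$, up to logarithms [8], and bias can be removed to any fixed order in likelihood models [9]. Neither removes it at fixed $\zeta$. The unexplained variance of least squares can be estimated even when $d>N$ [10, 11]. The closest work is that of Kong and Valiant [11], who use $o(d)$ observations under fourth-moment and conditioning assumptions, and who treat logistic regression for a correctly specified model with Gaussian covariates. At the opposite extreme of a single categorical variable, functionals such as the entropy can be estimated from $o(d)$ observations [12, 13], a phenomenon that goes back to Good and Toulmin [14].

Here we show that the overfitting bias can be removed at every $\zeta$, for every convex Lipschitz loss, under only a bound on second moments. The covariates may be dense, sparse, heavy-tailed or any mixture of these, and the response may depend on them in any way.

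We observe $N$ independent copies of $x=(z,t)\sim P$, where $z\in\mathbb R^d$ and $t$ takes values in a standard Borel space. The distribution $P$ is unknown and belongs to

$$
\mathcal P_d=\{P:\ \mathbb E\,zz^T\preceq I_d\}. \tag{1}
$$

The loss $\ell(y,t)$ is measurable, and is convex and 1-Lipschitz in $y$. Up to scaling, this includes the logistic, hinge, Huber, absolute and quantile losses. The infinite-data energy per observation is

$$
R(\theta)=\mathbb E\,[\ell(z\cdot\theta,t)-\ell(0,t)]. \tag{2}
$$

The targets of maximum a posteriori (MAP) inference with a Gaussian prior, and of ML inference on a ball, are

$$
\theta_\eta=\arg\min_\theta\Big\{R(\theta)+\frac\eta2|\theta|^2\Big\},\qquad R_B=\min_{|\theta|\le B}R(\theta). \tag{3}
$$

We call a real functional $F(P)$ *recoverable* if, for every $\zeta\in(0,\infty)$, there are randomised estimators $\hat F$ based on $N=\lceil d/\zeta\rceil$ observations such that

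$$
\lim_{d\to\infty}\ \sup_{P\in\mathcal P_d}\mathbb E\,(\hat F-F(P))^2=0. \tag{4}
$$

For a vector $\theta(P)\in\mathbb R^d$ we require instead

$$
\lim_{d\to\infty}\ \sup_{P\in\mathcal P_d}\ \sup_{|a|\le1}\mathbb E\,[a\cdot(\hat\theta-\theta(P))]^2=0. \tag{5}
$$

Condition (5) implies that the whole bias vector $\mathbb E\hat\theta-\theta(P)$ vanishes in Euclidean norm. It does not require $|\hat\theta-\theta(P)|$ to be small, which is generally impossible at fixed $\zeta$. By letting $\zeta$ grow slowly with $d$, a recoverable functional can be estimated from some $N=o(d)$ observations. The results follow, with proofs in the Appendices.

**Removal of the bias in MAP inference**—The first result needs no assumption beyond (1).

**Theorem 1.** *Let $\eta>0$, and let $\psi(x,y)$ be bounded and Lipschitz in $y$, uniformly in $x$ and $d$. Then*

$$
\theta_\eta,\qquad |\theta_\eta|^2,\qquad R(\theta_\eta),\qquad \mathbb E\,\psi(x,z\cdot\theta_\eta) \tag{6}
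$$

*are recoverable.*

The last functional describes the joint distribution of the response and the infinite-data predictor. This distribution can therefore be found from a sample that is far too small to learn the predictor.

**Removal of the bias in ML inference**—Without a prior, the optimal energy is still recoverable on all of $\mathcal P_d$. For the minimiser we add conditions that make it well determined.

**Theorem 2.** *Let $B>0$.*

*(a) $R_B$ is recoverable.*

*(b) Suppose that $\ell(\cdot,t)$ is strongly convex on every bounded interval, uniformly in $t$, as the logistic loss is. On the subclass of $\mathcal P_d$ where $R$ has a global minimiser $\theta_0$ with $|\theta_0|\le B$, the functional $\mathbb E\,\psi(x,z\cdot\theta_0)$ is recoverable, for $\psi$ as in Theorem 1.*

*(c) For the losses in (b), $\theta_0$ and $|\theta_0|^2$ are recoverable on the smaller class where $\theta_0=\mathbb E[z\,h(x)]$ for some $h$ with $\mathbb Eh^4\le B^4$.*

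If $\Sigma=\mathbb Ezz^T$ is invertible, one can take $h=z\cdot\Sigma^{-1}\theta_0$, so (c) asks for a fourth moment in only one direction. For a correctly specified model, $\theta_0$ is the true parameter.

The overfitting measure of [1, 2, 7] is the difference between the empirical energy per observation at the fitted parameter and at $\theta_0$. With the normalisation (2), the first term is observed. The second has mean $R_B$ and variance at most $B^2/N$ when $|\theta_0|\le B$. Part (a) thus gives a consistent estimator of this measure under arbitrary mismatch.

Two extensions follow directly.

- The squared loss is covered by (a) if $t$ and all unit projections of $z$ have uniformly bounded moments of some order above two. Its risk on the ball is then a uniform limit of Huber risks.
- Condition (1) need only hold after a change of coordinates. Suppose a positive definite matrix $S$, computed from half of the sample, satisfies $\Sigma\preceq S$ and $\theta_0^TS\theta_0\le B^2$ with probability tending to one. Applying (a) to $S^{-1/2}z$ on the other half gives $R(\theta_0)$ in probability.

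**Infinite-data gradient dynamics**—Theorems 1 and 2 follow from a statement that does not involve convexity. Call a measurable function $\varphi(x,y)$ *admissible* if it is $C^2$ in $y\in\mathbb R^m$, and if it and its first two $y$-derivatives are bounded uniformly in $x$, $y$ and $d$.

**Theorem 3.** *Let $M_0=0$ and*

$$
M_{k+1}=M_kA_k+\mathbb E\,[z\,\varphi_k(x,M_k^Tz)^T],\qquad M_k\in\mathbb R^{d\times m_k}, \tag{7}
$$

*where the $\varphi_k$ are admissible and the widths $m_k$ and matrices $A_k$ do not depend on $d$. For every fixed $n$ and admissible $\psi$, the columns of $M_n$, the entries of $M_n^TM_n$ and $\mathbb E\,\psi(x,M_n^Tz)$ are recoverable.*

If the $\varphi_k$ were polynomials, then $M_n$ would be a polynomial in $P$ and would have an unbiased estimator. Under (1), however, $M_k^Tz$ can have tails too heavy for polynomial approximation. A standard remedy is to set aside the points at which a pilot estimate is large [15–17]. This alone does not work here, because the noise of a polynomial pilot estimator is itself too heavy-tailed, and it gets worse as the degree grows.

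We alternate between two kinds of estimator. Bounded estimators, with Gaussian noise added at each step, satisfy a dimension-free Poincaré inequality and so have exponential tails. Polynomial estimators have means that can be extrapolated exactly from much smaller samples, as in the generalised jackknife [18].

The main step is to approximate the bounded *estimator* by a polynomial one at a fixed sample size, working from its last step to its first. In this order the noise stays under control while each degree tends to infinity. Extrapolation then supplies as many independent copies as are needed to apply the next nonlinearity, and truncation returns us to a bounded estimator.

**Limits of the correction**—The sample size cannot be reduced by a power of $d$, and random sampling of the covariates is essential.

**Theorem 4.** *Take the logistic loss and $B=\log3$. In each of the following cases there is $\delta>0$ such that every estimator of $R_B$ errs by more than $\delta$, with probability at least $1/2-o(1)$, for some correctly specified $P\in\mathcal P_d$ with $z$ uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$.*

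*(a) There are $N\le d^{1-c}$ independent observations, with $c>0$ fixed.*

*(b) The design is deterministic and contains each vector $\sqrt d\,e_j$ exactly $k$ times, with $k$ fixed.*

The proof is a standard moment-matching argument [15–17]. Results like (a) are known for linear regression [11, 19].

**Summary**—For convex Lipschitz losses and independent, identically distributed data satisfying (1), the overfitting bias can be removed in the limit $d\to\infty$ at every value of $\zeta$, with no model for the covariates or the response. This extends the design-free noise correction of [7] to nonlinear and mismatched models.

The result settles what the data determine, but it is not a practical algorithm. The constants come from repeated polynomial approximation, and we obtain no useful rate. We leave open the optimal rate, and whether $\mathbb E|z|^2\le d$ can replace (1).

## Appendix A: Ingredients

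### 1. Scaling and norms

We write $|\cdot|$ for the Euclidean and Frobenius norms. Constants never depend on $d$ or $P$. Fix $\kappa\ge1$ and put

$$
D=\kappa d,\qquad v=v(x)=\frac{z}{\sqrt D}\,\mathbf 1\{|z|^2\le D\},\qquad \mu=DP .
$$

Then

$$
|v|\le1,\qquad \int vv^Td\mu\preceq I,\qquad d\le D. \tag{A1}
$$

For a random function $f(x)$ and a random matrix $\Theta$ with $d$ rows, define

$$
\|f\|_p=\sup_{d,P}\Big(\mathbb E\!\int|f|^pdP\Big)^{1/p},\qquad \|\Theta\|=\sup_{d,P}\Big(\frac{\mathbb E|\Theta|^2}{D}\Big)^{1/2}. \tag{A2}
$$

Because of the suprema, every approximation in these norms is uniform in $d$ and $P$.

A *Poisson sample of intensity* $s$ consists of a Poisson$(sD)$ number of fresh observations. It is a Poisson process $\Pi$ with intensity measure $s\mu$. Until Appendix E we assume that such samples are available, and keep track of their total intensity. If $f$ is independent of $\Pi$, then (A1) gives

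$$
\|\Theta^Tv\|_2\le\|\Theta\|,\qquad \Big\|\int vf^Td\mu\Big\|\le\|f\|_2,\qquad \Big\|\sum_{x\in\Pi}vf^T\Big\|^2\le(s+s^2)\|f\|_2^2. \tag{A3}
$$

### 2. Poisson and Gaussian inequalities

Write $\Delta_xH=H(\Pi+x)-H(\Pi)$. The Mecke formula and the Poisson Poincaré inequality [20] are

$$
\mathbb E\sum_{x\in\Pi}h(x,\Pi)=s\,\mathbb E\!\int h(x,\Pi+x)\,d\mu,\qquad \operatorname{Var}H\le s\,\mathbb E\!\int(\Delta_xH)^2d\mu . \tag{A4}
$$

For $p=2,4,8,\dots$ and $H$ with finite moments, it follows that

$$
\mathbb E|H-\mathbb EH|^p\le C_p\,\mathbb E\Big(s\!\int(\Delta_xH)^2d\mu\Big)^{p/2}+C_p\,s\,\mathbb E\!\int|\Delta_xH|^pd\mu. \tag{A5}
$$

To see this, centre $H$ and write $\mathbb EH^p=\operatorname{Var}(H^{p/2})+(\mathbb EH^{p/2})^2$. For the first term use (A4) and

$$
|\Delta_x(H^{p/2})|^2\le C\big(|H|^{p-2}|\Delta_xH|^2+|\Delta_xH|^p\big),
$$

and absorb the factor $|H|^{p-2}$ by Young's inequality. For the second term use induction on $p$ and interpolate $\Delta_xH$ between $L^2$ and $L^p$.

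We also use two standard facts [21, 22]. For a standard Gaussian vector $G$,

$$
\mathbb E|f(G)-\mathbb Ef(G)|^p\le C_p\,\mathbb E|\nabla f(G)|^p. \tag{A6}
$$

If $\operatorname{Var}f(X)\le C\,\mathbb E|\nabla f(X)|^2$ for all $C^1$ functions with bounded gradient, then every 1-Lipschitz $f$ satisfies $\mathbb E\,e^{c|f(X)-\mathbb Ef(X)|}\le C'$, where $c>0$ and $C'$ depend only on $C$.

### 3. Random matrices

For a random linear map $X$, let $[X]_q=\sup_{d,P}(\mathbb E\operatorname{Tr}(X^TX)^{q/2}/D)^{1/q}$. These Schatten norms satisfy Hölder's inequality, and $[I_d]_q\le1$. For an integer $q\ge2$ and a real random function $c(x)$ independent of $\Pi$,

$$
\Big[\int c\,vv^Td\mu\Big]_q+\Big[\sum_{x\in\Pi}c\,vv^T\Big]_q\le C_{q,s}\|c\|_q. \tag{A7}
$$

To prove this we may condition on $c$ and take $c\ge0$. Let $W=\int c\,vv^Td\mu$. For a unit eigenvector $e$ of $W$, the measure $(v\cdot e)^2d\mu$ has mass at most one. Jensen's inequality, summed over an eigenbasis, gives $\operatorname{Tr}W^q\le\int c^qd\mu$.

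For $X=\sum_{x\in\Pi}c\,vv^T$, the Mecke formula gives

$$
\mathbb E\operatorname{Tr}X^q=s\,\mathbb E\!\int c\,v^T(X+c\,vv^T)^{q-1}v\,d\mu\le C\,\mathbb E\operatorname{Tr}(WX^{q-1})+C\!\int c^qd\mu .
$$

Here we expanded the power and used $v^TX^av\le(v^TX^{q-1}v)^{a/(q-1)}$ for $0\le a\le q-1$. The inequalities of Hölder and Young now give (A7).

### 4. Chains

All our estimators are built from recursions of the form

$$
\Theta_0=0,\qquad \Theta_j=\Theta_{j-1}A_j+\sum_{x\in\Pi_j}v\,\Phi_j(x,\Theta_{j-1}^Tv)^T+G_j,\qquad 1\le j\le T, \tag{A8}
$$

which we call *chains*. The $\Pi_j$ are independent Poisson samples of intensities $s_j$, and the $G_j$ are independent $d\times m_j$ standard Gaussian matrices. The length $T\ge1$ and the quantities $m_j$, $s_j$, $A_j$ are deterministic and do not depend on $d$.

The functions $\Phi_j$ do not depend on $P$, but may depend on *frozen data* $\mathcal F$. These consist of finitely many earlier Poisson samples and Gaussian matrices, of total intensity $s_{\mathcal F}$. Each step is of one of two kinds.

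- It is *bounded* if $\Phi_j$ is admissible, uniformly in $\mathcal F$.
- It is *polynomial* if $\Phi_j$ is a polynomial in $y$ whose degree and coefficients are bounded uniformly in $d$, $x$ and $\mathcal F$.

A chain is bounded, or polynomial, if all its steps are. For fixed $d$, all moments of a chain are finite.

A *run* is a realisation of (A8) with fresh $\Pi_j$ and $G_j$. A run *at rate* $u$ uses the intensities $us_j$ and the same functions $\Phi_j$. We write $\bar\Theta_j=\mathbb E[\Theta_j\mid\mathcal F]$. In norms such as $\|\Phi_j\|_p$, the function is evaluated at $(x,\Theta_{j-1}^Tv)$. The *price* of a chain is

$$
s_{\mathcal F}+(T+1)\sum_js_j,
$$

which is the intensity needed for its frozen data and $T+1$ runs.

## Appendix B: Statistical properties of chains

### 1. Effect of the Gaussian noise

The matrices $G_j$ allow a Poisson difference to be bounded by a gradient at the unshifted point. A related change of measure is used for Gaussian convolutions of compactly supported distributions in [23].

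**Lemma 1.** *Let $f$ be a $C^1$ function on $\mathbb R^{d\times m}$ whose gradient has polynomial growth, and let $F(Y)=\mathbb Ef(Y+G)$. For $|v|\le1$ and $b\in\mathbb R^m$,*

$$
|\nabla F(Y+vb^T)^Tv|^2\le \omega(|b|^2)\,\mathbb E|\nabla f(Y+G)^Tv|^2, \tag{B1}
$$

$$
|F(Y+vb^T)-F(Y)|^2\le|b|^2\omega(|b|^2)\,\mathbb E|\nabla f(Y+G)^Tv|^2, \tag{B2}
$$

*where $\omega(r)=e^r$. If $f$ is a polynomial of degree at most $K$, one can take $\omega(r)=(1+r)^K$.*

*Proof.* With $a=vb^T$,

$$
\nabla F(Y+a)=\mathbb E\big[\nabla f(Y+G)\,e^{\langle a,G\rangle-|a|^2/2}\big].
$$

The exponential has second moment $e^{|a|^2}$, so (B1) follows from Cauchy–Schwarz. For polynomial $f$ we may first project the exponential onto the Hermite polynomials of degree at most $K$. The projection has second moment $\sum_{k\le K}|a|^{2k}/k!\le(1+|a|^2)^K$. Integrating (B1) along the segment from $Y$ to $Y+a$ gives (B2). ∎

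### 2. Bounded chains

**Lemma 2.** *For a bounded chain there is $C$ such that, for every $C^1$ function $f$ with bounded gradient,*

$$
\operatorname{Var}(f(\Theta_T)\mid\mathcal F)\le C\,\mathbb E\big[|\nabla f(\Theta_T)|^2\mid\mathcal F\big]. \tag{B3}
$$

*Consequently there are $c>0$ and $C'$ with $\mathbb E[e^{c|(\Theta_T-\bar\Theta_T)^Tv|}\mid\mathcal F]\le C'$ for all $|v|\le1$.*

*Proof.* Condition on $\mathcal F$ and consider one step, started from a fixed $\Theta$. Its result is $\Theta'=Y+G$, where

$$
Y=\Theta A+\sum_{x\in\Pi}v\,\Phi(x,\Theta^Tv)^T .
$$

Apply (A6) to $G$, and then (A4) to $F(Y)$. By (B2) and (A1),

$$
\operatorname{Var}f(\Theta')\le C\,\mathbb E|\nabla f(\Theta')|^2+C\,\mathbb E\!\int|\nabla f(\Theta')^Tv|^2d\mu\le C\,\mathbb E|\nabla f(\Theta')|^2 .
$$

Let $\tilde f(\Theta)=\mathbb Ef(\Theta')$. By the Mecke formula, its derivative in a direction $U$ is

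$$
\mathbb E\langle\nabla f(\Theta'),UA\rangle+s\,\mathbb E\!\int v^T\nabla F(Y+v\Phi^T)\,(\nabla_y\Phi)\,U^Tv\,d\mu .
$$

Cauchy–Schwarz, (B1) and (A1) bound this by $C|U|\,(\mathbb E|\nabla f(\Theta')|^2)^{1/2}$. Hence $|\nabla\tilde f(\Theta)|^2\le C\,\mathbb E|\nabla f(\Theta')|^2$. The law of total variance and induction on $T$ give (B3). The exponential bound follows from the fact stated after (A6). ∎

### 3. Chains with polynomial steps

In the next lemma one step, $j_0$, is exceptional, and the bound does not involve its degree. The value $j_0=0$ means that there is no exceptional step.

**Lemma 3.** *Let $0\le j_0\le T$ and $K\ge1$. Suppose that $|\Phi_j|\le L$ for $j<j_0$, and that $\Phi_j$ is a polynomial of degree at most $K$ for $j>j_0$. For every $p$ there is $q=q(p,K,T)$ such that*

$$
\max_j\big(\|\Phi_j\|_q+\|\nabla_y\Phi_j\|_q\big)\le L'\quad\Longrightarrow\quad\|(\Theta_T-\bar\Theta_T)^Tv\|_p\le C .
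$$

*The constant depends only on $p,K,L,L',T$ and the $m_j,s_j,A_j$.*

*Proof.* We may take $p\ge2$ to be a power of two. Fix a test vector $v_*$ with $|v_*|\le1$ and a coordinate vector $e\in\mathbb R^{m_T}$, and put

$$
f_j(\Theta)=\mathbb E[v_*^T\Theta_Te\mid\Theta_j=\Theta,\mathcal F].
$$

Then $v_*^T(\Theta_T-\bar\Theta_T)e$ is the sum of the $T$ increments

$$
\xi_j=f_j(\Theta_j)-\mathbb E[f_j(\Theta_j)\mid\Theta_{j-1},\mathcal F].
$$

For $j\ge j_0$, the function $f_j$ involves only steps after $j_0$, so it is a polynomial of degree at most $K^T$. For $j<j_0$ we have $|\Phi_j|\le L$. In both cases (B2) applies to $f_j$ and $b=\Phi_j$ with prefactor at most

$$
w(x)=C\big(1+|\Phi_j(x,\Theta_{j-1}^Tv)|^2\big)^{K^T+1}\ge1 .
$$

Put $W=s_j\int w^{p/2}vv^Td\mu$, and let $H$ be the average of $f_j(\Theta_j)$ over $G_j$. Write $\nabla f_j$ for $\nabla f_j(\Theta_j)$. Then (B2) and Jensen's inequality give

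$$
s_j\!\int(\Delta_xH)^2d\mu\le\mathbb E_{G_j}|W^{1/2}\nabla f_j|^2,
$$

$$
s_j\!\int|\Delta_xH|^pd\mu\le\mathbb E_{G_j}\big[|\nabla f_j|^{p-2}\,|W^{1/2}\nabla f_j|^2\big].
$$

Applying (A5) and (A6) conditionally on $\Theta_{j-1}$ and $\mathcal F$, we obtain

$$
\mathbb E|\xi_j|^p\le C\,\mathbb E|(I+W)^{1/2}\nabla f_j|^p. \tag{B4}
$$

Let $J$ be the Jacobian of $\Theta_T$ with respect to $\Theta_j$ along the run. The gradient $\nabla f_j$ is the conditional expectation of $J^T(v_*e^T)$ given $\mathcal F$ and the first $j$ steps, and these determine $W$. By Jensen's inequality, (B4) is at most $C\,\mathbb E|Xv_*|^p$, where

$$
Xv_*=(I+W)^{1/2}J^T(v_*e^T).
$$

The linear map $X$ does not depend on $v_*$. Integrating over $v_*=v(x)$ and using (A1),

$$
\int|Xv|^pdP\le\frac1D\int v^T(X^TX)^{p/2}v\,d\mu\le\frac1D\operatorname{Tr}(X^TX)^{p/2}.
$$

It remains to bound $[X]_p$. The map $J$ is a product of one-step Jacobians

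$$
U\mapsto UA_i+\sum_{x\in\Pi_i}vv^TU(\nabla_y\Phi_i)^T.
$$

Each $d\times d$ block of such a map is a multiple of $I$ plus a matrix $\sum_{x\in\Pi_i}c\,vv^T$, where $|c|\le|\nabla_y\Phi_i|$ and $c$ is independent of $\Pi_i$. Thus (A7) bounds the Schatten norms of these factors, and of $I+W$, up to order $p(T+1)$, provided $q\ge(K^T+1)p^2(T+1)$. Hölder's inequality completes the proof. ∎

## Appendix C: Polynomial approximation of chains

### 1. Approximation with an exponential weight

The following is a uniform version of a classical result on Bernstein's weighted approximation problem.

**Lemma 4.** *Let $\Phi$ be admissible and $\delta>0$. There is a measurable $Q(x,y)$, polynomial in $y$ with uniformly bounded degree and coefficients, such that*

$$
|Q-\Phi|+|\nabla_yQ-\nabla_y\Phi|\le\delta e^{\delta|y|}.
$$

*Proof.* We may treat one component at a time. Consider the Banach space of $C^1$ functions $f(y)$ for which $(|f|+|\nabla f|)e^{-\delta|y|}$ vanishes at infinity, with the corresponding supremum norm. Smooth functions of compact support are dense in it.

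A continuous linear functional on this space is a distribution $\nu_0-\operatorname{div}\nu_1$, where the measures $\nu_0,\nu_1$ integrate $e^{\delta|y|}$. Its Fourier transform is analytic in a complex neighbourhood of $\mathbb R^m$. If the functional annihilates all polynomials, the transform has zero Taylor series at the origin, so the functional is zero. By Hahn–Banach, polynomials are dense.

By Arzelà–Ascoli, the functions with a given $C^2$ bound form a precompact set in this space. It therefore has a finite $\delta$-net of polynomials. For each $x$ and each value of the frozen data, choose the first member of the net within distance $\delta$. ∎

### 2. Gates

Lemmas 2 and 3 control the fluctuations of $\Theta_j^Tv$, but its mean may be very large for some $x$. We remove such points using independent pilot runs.

Let $g(a)=\min\{1,(2-a)_+\}$. To *gate* a chain at rate $u$ with thresholds $r_1,\dots,r_{T+1}$, do the following for $j=1,\dots,T+1$ in turn.

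1. Make a fresh pilot run, at rate $u$, of the first $j-1$ steps, which have already been gated. Call its result $\Theta'_{j-1}$.
2. Put $\chi_j(x)=g(|\Theta_{j-1}'^{\,T}v|/r_j)$.
3. If $j\le T$, replace $\Phi_j$ by $\chi_j\Phi_j$.

The randomness of all pilot runs is added to $\mathcal F$. We may also gate at several rates together. In that case we make one pilot run per rate at stage $j$, each using all gates of the earlier stages, and $\chi_j$ is the product of the resulting factors.

Now consider a fresh run at one of these rates. Given the original frozen data and the pilots of stages before $j$, its state $\Theta_{j-1}$ and the corresponding pilot $\Theta'_{j-1}$ are independent, with the same distribution and with mean $\bar\Theta_{j-1}$. Wherever $\chi_j>0$,

$$
\max\big\{|\Theta_{j-1}^Tv|,\,|\bar\Theta_{j-1}^Tv|\big\}\le2r_j+|(\Theta_{j-1}-\bar\Theta_{j-1})^Tv|+|(\Theta'_{j-1}-\bar\Theta_{j-1})^Tv|. \tag{C1}
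$$

Write $y$ for either vector on the left. If the steps before $j$ are bounded, Lemma 2 and (C1) give, for some $c>0$,

$$
\big\|\mathbf 1\{\chi_j>0\}\,e^{c|y|}\big\|_1<\infty. \tag{C2}
$$

**Lemma 5.** *Let a gated chain have bounded steps before $j_0$ and polynomial steps after $j_0$, and consider a run at one of its gated rates. For every $p$, the quantities*

$$
\|\mathbf 1\{\chi_j>0\}\,y\|_p\quad(j\le T+1),\qquad\|\chi_j\Phi_j\|_p+\|\chi_j\nabla_y\Phi_j\|_p\quad(j\le T)
$$

*are finite. Their bounds depend on $\Phi_{j_0}$ only through $\|\chi_{j_0}\Phi_{j_0}\|_q+\|\chi_{j_0}\nabla_y\Phi_{j_0}\|_q$, for some $q$ independent of $\Phi_{j_0}$. They do not depend on the thresholds used for other rates.*

*Proof.* We use induction on $j$, for all $p$ together. Given the bounds for the steps before $j$, apply Lemma 3 to those steps. Then (C1) bounds the first quantity. For $j\ne j_0$ the second follows, because $|\Phi_j|+|\nabla_y\Phi_j|\le C(1+|y|)^K$. For $j=j_0$ the second quantity is finite for the same reason, and it is the only place where $\Phi_{j_0}$ enters. Each $p$ requires only finitely many exponents at earlier steps. Factors from other rates lie in $[0,1]$ and do not increase any of the bounds used. ∎

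### 3. Two modifications of a gated chain

Fix a polynomial $Q(x,y)$ with uniformly bounded degree and coefficients. For a chain gated at rate 1, define its *output* to be the pair

$$
\big(\bar\Theta_T,\ \chi_{T+1}Q(x,\bar\Theta_T^Tv)\big), \tag{C3}
$$

where the mean is taken at rate 1. We measure changes of the output in the norms $\|\cdot\|$ and $\|\cdot\|_2$. When the chain is modified, its gates are recomputed with the same rate-1 thresholds and the same pilot randomness.

**Lemma 6.** *Each of the following modifications can be made with an arbitrarily small change of the output.*

*(a) If steps $1,\dots,j_0$ are bounded and the later steps are polynomial, replace $\Phi_{j_0}$ by a polynomial.*

*(b) If all steps are polynomial, gate the chain also at any prescribed finite set of positive rates.*

*Proof.* In each case we construct a sequence of modified chains, indexed by $n$.

For (a), use Lemma 4 with $\delta=1/n$ to obtain $\Phi^n_{j_0}$. The input of step $j_0$ and its gate do not depend on $n$, and they satisfy (C2). Hence, for every $q$,

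$$
\limsup_{n\to\infty}\big(\|\chi_{j_0}\Phi^n_{j_0}\|_q+\|\chi_{j_0}\nabla_y\Phi^n_{j_0}\|_q\big)<\infty .
$$

For (b), choose the new thresholds stage by stage. Once those before stage $j$ are fixed, Lemma 5 and (A3) show that the new pilots at stage $j$ have finite norm $\|\cdot\|$. By Chebyshev's inequality, we can choose the thresholds at stage $j$ so that the product of the new factors is within $1/n$ of 1 in $\|\cdot\|_2$.

In both cases, Lemma 5 at rate 1 bounds the $\|\cdot\|_4$ norms of all $\chi_j^n\Phi_j^n$, and of the second component of (C3), uniformly for large $n$. These norms are also finite for the original chain.

Drive all the chains with the same randomness. We show by induction that $\|\Theta_j^n-\Theta_j\|\to0$. Suppose this holds for $j-1$. It then holds for the rate-1 pilots at stage $j$, since they have the same joint distribution as $(\Theta^n_{j-1},\Theta_{j-1})$. By (A3), the gates $\chi_j^n$ and the inputs $y^n=\Theta_{j-1}^{n\,T}v$ converge in $\|\cdot\|_2$ to $\chi_j$ and $y=\Theta_{j-1}^Tv$.

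Where $|y|,|y^n|\le b$, we have

$$
|\chi_j^n\Phi_j^n(x,y^n)-\chi_j\Phi_j(x,y)|\le C_b\big(|\chi_j^n-\chi_j|+|y^n-y|+1/n\big).
$$

The remaining set has probability at most $C/b^2$ for large $n$. So the difference tends to zero in probability, uniformly in $d$ and $P$. The fourth-moment bounds improve this to convergence in $\|\cdot\|_2$, and (A3) completes the induction step.

Finally, $\|\bar\Theta^n_T-\bar\Theta_T\|\to0$ by Jensen's inequality. The same argument applied to $Q$ gives convergence of the second component of (C3). ∎

## Appendix D: Estimating a nonlinear function of a mean

Call a matrix functional $M(P)\in\mathbb R^{d\times m}$ *representable* if, for all $s,\varepsilon>0$, some bounded chain of price at most $s$ satisfies $\|\bar\Theta_T-M\|\le\varepsilon$.

**Proposition.** *Let $M$ be representable and $\varphi$ admissible. For all $s,\varepsilon>0$ there are a bounded chain of price at most $s$, a fixed matrix $V$, and an admissible function $\Psi$ depending on the frozen data, such that*

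$$
\|\bar\Theta_TV-M\|\le\varepsilon,\qquad\big\|\mathbb E[\Psi(x,\Theta_T^Tv)\mid\mathcal F]-\varphi(x,M^Tv)\big\|_2\le\varepsilon. \tag{D1}
$$

*Consequently $MA+\int v\,\varphi(x,M^Tv)^Td\mu$ is representable for every fixed matrix $A$.*

*Proof.* We make a sequence of choices, each depending only on earlier ones. Each introduces an error that can be made as small as we wish.

*Step 1: gating.* Take a bounded chain of price at most $s/2$ whose mean is close to $M$. Gate it at rate 1, with all thresholds equal to $r$. The old frozen data and these pilots together use intensity at most $s/2$.

By (A3), the norms $\|\Theta_j\|$ are bounded independently of $r$, so $\|1-\chi_j\|_2\le C/r$. The steps are bounded and Lipschitz, so (A3) also shows that gating changes $\Theta_T$ by at most $C/r$. For large $r$, the pair

$$
\big(\bar\Theta_T,\ \chi_{T+1}\varphi(x,\bar\Theta_T^Tv)\big)
$$

is therefore close to $(M,\varphi(x,M^Tv))$. Fix such an $r$.

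*Step 2: the final nonlinearity.* Use (C2) with $j=T+1$ and $y=\bar\Theta_T^Tv$. By Lemma 4, we can replace $\varphi$ in this pair by a polynomial $Q$ with small error. Fix $Q$, of degree at most $n\ge1$. The pair is now the output (C3).

*Step 3: the steps of the chain.* Apply Lemma 6(a) for $j_0=T,T-1,\dots,1$. We obtain a polynomial chain with the same length and intensities, whose output is still close to $(M,\varphi(x,M^Tv))$.

*Step 4: extrapolation.* Keep the gates frozen, and let $\bar\Theta_T(u)$ be the conditional mean of a run at rate $u$. This is a polynomial in $u$. Indeed, given $\Theta_{j-1}$, the Poisson sum in (A8) has cumulants

$$
us_j\int(v\Phi_j^T)^{\otimes k}d\mu,\qquad k\ge1 .
$$

So the conditional expectation of a polynomial in $\Theta_j$ is a polynomial in $u$ and $\Theta_{j-1}$. Iterating, the degree of $\bar\Theta_T(u)$ is at most a number $K_*$ that depends only on $T$ and the degrees of the steps. In particular, $K_*$ does not depend on the gates.

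Choose distinct rates $u_0,\dots,u_{K_*}\in(0,1)$ so small that

$$
\big(T+n(T_*+1)\big)\sum_iu_i\sum_js_j\le\frac s2,\qquad\text{where } T_*=n(K_*+1)T. \tag{D2}
$$

Using Lemma 6(b), gate the chain at these rates as well, with a small change of output. From now on all gates stay fixed. Lagrange interpolation gives deterministic numbers $w_i$ with

$$
\bar\Theta_T(1)=\sum_{i=0}^{K_*}w_i\,\bar\Theta_T(u_i). \tag{D3}
$$

*Step 5: independent copies.* Make $n$ independent runs at each rate $u_i$, one after another. Together they form a single polynomial chain of length $T_*$, in which the results of finished runs are carried along in extra columns. These columns receive further independent Gaussian noise at later steps, which changes neither their conditional means nor their conditional independence. By Step 1 and (D2), this chain has price at most $s$.

By (D3), linear combinations of its final columns give matrices $Y_1,\dots,Y_n$ that are independent given $\mathcal F$, each with mean $\bar\Theta_T(1)$. Let $V$ be the matrix that extracts $Y_1$.

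In each monomial of $Q(x,y)$, evaluate the first factor at $Y_1^Tv$, the second at $Y_2^Tv$, and so on. Multiply the result by $\chi_{T+1}$ and call it $\Psi$. Conditional independence gives the exact identity

$$
\mathbb E[\Psi\mid\mathcal F]=\chi_{T+1}\,Q(x,\bar\Theta_T(1)^Tv). \tag{D4}
$$

Thus both errors in (D1) are small for this chain. It remains to make the chain and $\Psi$ bounded.

*Step 6: truncation.* By Lemma 5 at the rates $u_i$, the function $\Psi$ and all step functions of the new chain have finite $\|\cdot\|_4$ norm. Their inputs have finite $\|\cdot\|_2$ norm by (A3). Multiplying any one of these functions by a smooth cutoff in $y$, of sufficiently large radius, makes it admissible and changes it arbitrarily little in $\|\cdot\|_2$.

Truncate $\Psi$ first, and then the steps from last to first. When a step is truncated, its input is still the original one, while the later steps and $\Psi$ are already fixed Lipschitz functions. By (A3), the error reaches (D1) multiplied by a constant that is known before the cutoff radius is chosen. This proves (D1).

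For the last assertion, append the step

$$
\Theta_{T+1}=\Theta_TVA+\frac1{s'}\sum_{x\in\Pi}v\,\Psi(x,\Theta_T^Tv)^T+G
$$

to the chain in (D1), where $\Pi$ has intensity $s'$. By (A3), the new conditional mean is within $(1+|A|)\varepsilon$ of the required matrix. For small $s'$ the price is at most $3s$. Since $s$ and $\varepsilon$ are arbitrary, the matrix is representable. ∎

## Appendix E: Estimators for gradient dynamics, MAP and ML inference

By a diagonal argument, it is enough to show that the upper limits in (4) and (5) can be made arbitrarily small for each $\zeta$. In particular, a limit of recoverable functionals, uniform in $d$ and $P$, is recoverable.

### 1. Proof of Theorem 3

Define $\tilde M_0=0$ and

$$
\tilde M_{k+1}=\tilde M_kA_k+\int v\,\varphi_k(x,\tilde M_k^Tv)^Td\mu .
$$

Then $\tilde M_k/\sqrt D$ satisfies (7) with each explicit $z$ replaced by $z\mathbf 1\{|z|^2\le\kappa d\}$. Condition (1) gives $P(|z|^2>\kappa d)\le1/\kappa$ and $|\mathbb E\,zf^T|^2\le\mathbb E|f|^2$. By induction,

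$$
|\tilde M_n/\sqrt D-M_n|+\Big|\int\psi(x,\tilde M_n^Tv)\,dP-\mathbb E\,\psi(x,M_n^Tz)\Big|\le C\kappa^{-1/2},
$$

with $C$ independent of $\kappa$. Also $|M_n|\le C$. It therefore suffices to treat $\tilde M_n$ for fixed $\kappa$.

The matrix $\tilde M_0$ is representable, so by the Proposition every $\tilde M_k$ is representable. Take a bounded chain that represents $\tilde M_n$ within $\varepsilon$. For unit vectors $a$ and $e$, Lemma 2 gives

$$
\mathbb E\big[a^T(\Theta_T-\tilde M_n)e/\sqrt D\,\big]^2\le\varepsilon^2+C/D. \tag{E1}
$$

The constant depends on the chain but not on $d$. This treats the columns.

For the Gram matrix use $\Theta_T^T\Theta_T'/D$, formed from two runs that are independent given $\mathcal F$. Its conditional mean $\bar\Theta_T^T\bar\Theta_T/D$ is within $O(\varepsilon)$ of the target in $L^1$. Lemma 2, applied to each run in turn, shows that its expected conditional variance is $O(1/D)$. Clipping each entry to the known range of the target turns this into a bound on the mean squared error.

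For $\mathbb E\psi$, apply (D1) with $\varphi=\psi$ and use

$$
\frac1{s'D}\sum_{x\in\Pi}\Psi(x,\Theta_T^Tv),
$$

where $\Pi$ is a fresh sample of small intensity $s'$. Given $\Theta_T$ and $\mathcal F$, its variance is $O(1/D)$. Its conditional mean $\int\Psi(x,\Theta_T^Tv)\,dP$ is a $C/\sqrt D$-Lipschitz function of $\Theta_T$, by (A1). Lemma 2 and (D1) then bound the mean squared error by $\varepsilon^2+C/D$.

Finally, choose the total intensity to be at most $1/(2\kappa\zeta)$. The number of observations required is Poisson with mean at most $N/2$, so it exceeds $N$ with probability at most $e^{-cN}$. In that event return zero. The targets are bounded, so this adds $o(1)$ to the mean squared errors. ∎

### 2. Proof of Theorem 1

Since $|R(\theta)|\le|\theta|$, we have $|\theta_\eta|\le2/\eta$. Convolve $\ell(\cdot,t)$ with a smooth probability density supported in $[-\delta,\delta]$. The result $\ell_\delta$ is convex and 1-Lipschitz, and its derivative $\ell'_\delta$ is admissible.

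This changes $R$ by at most $2\delta$ everywhere. By strong convexity, it moves $\theta_\eta$ by at most $\sqrt{8\delta/\eta}$.

With $\gamma=1/(\eta+\sup\ell''_\delta)$, gradient descent on the smoothed objective reads

$$
\theta^{(k+1)}=(1-\gamma\eta)\theta^{(k)}-\gamma\,\mathbb E[z\,\ell'_\delta(z\cdot\theta^{(k)},t)],\qquad\theta^{(0)}=0 .
$$

This has the form (7), and by (1) it contracts by the factor $1-\gamma\eta$. So $\theta_\eta$ is a uniform limit of iterates covered by Theorem 3. The scalar functionals in (6) are uniformly Lipschitz in $\theta$ on bounded sets, again by (1).

A bounded Lipschitz $\psi$ is a uniform limit of admissible functions. To treat $R$, clip $\ell(y,t)-\ell(0,t)$ to $[-b,b]$, which changes its expectation by at most $|\theta|^2/b$. Theorem 3 now gives all four claims. ∎

### 3. Proof of Theorem 2

(a) Let $F(\eta)=\inf_\theta\{R(\theta)+\eta|\theta|^2/2\}$. For $\eta>0$ it is recoverable by Theorem 1. Lagrange duality gives

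$$
R_B=\max_{\eta\ge0}\{F(\eta)-\eta B^2/2\}.
$$

Since $F\le0$ and $R_B\ge-B$, a maximiser lies in $[0,2/B]$. The function $F$ is nondecreasing, so rounding the maximiser up to a positive multiple of $\delta$ loses at most $\delta B^2/2$. Hence $R_B$ is a uniform limit of maxima of finitely many recoverable functionals.

(b) Optimality of $\theta_\eta$ and $\theta_0$ gives $|\theta_\eta|\le|\theta_0|\le B$ and $R(\theta_\eta)\le R(\theta_0)+\eta B^2/2$. Put $y_\eta=z\cdot\theta_\eta$ and $y_0=z\cdot\theta_0$. Since $R((\theta_\eta+\theta_0)/2)\ge R(\theta_0)$,

$$
\mathbb E\Big[\frac{\ell(y_\eta,t)+\ell(y_0,t)}2-\ell\Big(\frac{y_\eta+y_0}2,t\Big)\Big]\le\frac{\eta B^2}4 .
$$

The integrand is nonnegative. When $|y_\eta|,|y_0|\le b$, it is at least $c_b(y_\eta-y_0)^2$ for some $c_b>0$. The complementary event has probability at most $2B^2/b^2$. As $\mathbb E(y_\eta-y_0)^2\le4B^2$, it follows that

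$$
\mathbb E|y_\eta-y_0|^{4/3}\to0\qquad(\eta\to0), \tag{E2}
$$

uniformly over the class. Thus $\mathbb E\psi(x,y_\eta)\to\mathbb E\psi(x,y_0)$ uniformly, and Theorem 1 applies.

(c) From $|\theta_\eta|\le|\theta_0|$ and Hölder's inequality,

$$
|\theta_\eta-\theta_0|^2\le2\,\theta_0\cdot(\theta_0-\theta_\eta)=2\,\mathbb E[h\,(y_0-y_\eta)]\le2B\big(\mathbb E|y_\eta-y_0|^{4/3}\big)^{3/4}.
$$

By (E2) this tends to zero uniformly, and Theorem 1 applies again. ∎

## Appendix F: Proof of the lower bounds

Let $\ell(y,t)=\log(1+e^y)-ty$ with $t\in\{0,1\}$. Suppose that $t=1$ with probability $p_j\in[1/4,3/4]$ when $z=\sqrt d\,e_j$. The model is correctly specified, with $\mathbb Ezz^T=I$ and $|\theta_0|\le\log3$. Therefore

$$
R_B=\frac1d\sum_{j=1}^dH(p_j)-\log2,
$$

where $H$ is the binary entropy.

For even $n\ge2$, put $q_l=1/4+l/(2n)$ for $0\le l\le n$. Let $\pi_+$ give mass $2^{1-n}\binom nl$ to $q_l$ for even $l$, and let $\pi_-$ do the same for odd $l$. Both are probability measures. Integration against $\pi_+-\pi_-$ is an $n$th finite difference, so their moments agree up to order $n-1$. However,

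$$
H^{(n)}(p)=-(n-2)!\,\big[p^{1-n}+(1-p)^{1-n}\big]<0,
$$

so $\int H\,d\pi_+\ne\int H\,d\pi_-$.

Draw the $p_j$ independently, either all from $\pi_+$ or all from $\pi_-$. By the law of large numbers, $R_B$ converges to two different values in the two cases. Yet if every covariate value occurs fewer than $n$ times, the responses have the same conditional distribution in both cases.

In case (b) of Theorem 4 this holds as soon as $n>k$. In case (a) it fails with probability at most $d(N/d)^n\le d^{1-cn}$, which vanishes for $n>1/c$. No test can then distinguish the two cases with average error below $1/2-o(1)$. Theorem 4 follows, with $\delta$ equal to one third of the gap between the two limits. ∎

---

[1] A. C. C. Coolen, J. E. Barrett, P. Paga, and C. J. Perez-Vicente, J. Phys. A 50, 375001 (2017).

[2] A. C. C. Coolen, M. Sheikh, A. Mozeika, F. Aguirre-Lopez, and F. Antenucci, J. Phys. A 53, 365001 (2020).

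[3] P. Sur and E. J. Candès, Proc. Natl. Acad. Sci. USA 116, 14516 (2019).

[4] P. C. Bellec, *Observable adjustments in single-index models for regularized M-estimators*, arXiv:2204.06990.

[5] X. Chen, L. Liu, and R. Mukherjee, *Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics*, arXiv:2408.06103.

[6] C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao, *Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization*, arXiv:2604.03146.

[7] A. Mozeika, F. Aguirre-Lopez, M. Sheikh, F. Antenucci, and A. C. C. Coolen, *Some exact results for the statistical physics problem of high-dimensional linear regression*, preprint (2020).

[8] L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright, *When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators*, arXiv:2411.02909.

[9] S. Bonhomme, K. Jochmans, and M. Weidner, *A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models*, arXiv:2412.10304.

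[10] L. H. Dicker, Biometrika 101, 269 (2014).

[11] W. Kong and G. Valiant, *Estimating learnability in the sublinear data regime*, Advances in Neural Information Processing Systems 31 (2018).

[12] L. Paninski, IEEE Trans. Inf. Theory 50, 2200 (2004).

[13] G. Valiant and P. Valiant, Proc. 43rd ACM Symposium on Theory of Computing, 685 (2011).

[14] I. J. Good and G. H. Toulmin, Biometrika 43, 45 (1956).

[15] O. Lepski, A. Nemirovski, and V. Spokoiny, Probab. Theory Relat. Fields 113, 221 (1999).

[16] T. T. Cai and M. G. Low, Ann. Stat. 39, 1012 (2011).

[17] Y. Wu and P. Yang, IEEE Trans. Inf. Theory 62, 3702 (2016).

[18] W. R. Schucany, H. L. Gray, and D. B. Owen, J. Am. Stat. Assoc. 66, 524 (1971).

[19] N. Verzelen and E. Gassiat, Bernoulli 24, 3683 (2018).

[20] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Chaps. 4 and 18.

[21] G. Pisier, in *Probability and Analysis*, Lecture Notes in Mathematics 1206 (Springer, 1986), p. 167.

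[22] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001), Chap. 3.

[23] J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt, Bernoulli 24, 333 (2018).
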